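# A Characterization of Unbiased Extrinsic Means on Euclidean Orbit Spaces and Their Asymptotic Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a template is observed with noise and only up to a compact group of linear isometries, the Fréchet mean for the quotient distance is in general not the template. We determine when a different distance removes this bias. Let the noise be a sum of elliptical terms of unknown laws, whose unknown scatter matrices lie in a given linear space that contains the identity, commutes with the group and is closed under squaring. We prove that a suitable distance exists if and only if the group is not transitive on the unit sphere of the range of any nonzero projection in that space. It can then be induced by one polynomial embedding, whose extrinsic mean equals the template at every noise level, provided the noise has enough moments. For isotropic noise this covers every action that is not transitive on the sphere, including oriented three-dimensional size-and-shapes. For distinct landmarks with isotropic errors of unequal sizes, in dimension at least two, we show that such a polynomial map exists exactly when there are at least five landmarks. We also give a central limit theorem at almost every template, and a two-sample test that is asymptotically valid at every template when the two noise laws have densities and may differ.

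## 1 Introduction

One purpose of averaging shapes is to recover a common template from noisy copies. In the perturbation model of Goodall [10], each observation is a template $\mu$ plus an error, moved by an unknown transformation. The usual estimator is a Fréchet mean in the space of orbits.

This estimator is known to be biased. Lele [16] showed that the Procrustes mean of size-and-shapes is inconsistent. For planar shapes, Kent and Mardia [14] and Le [15] proved consistency under isotropic errors, and [14] showed that it can fail without isotropy. For general isometric actions, Miolane, Holmes and Pennec [17] found a bias of order $\sigma^2$ at small noise level $\sigma$. Devilliers, Allassonnière, Trouvé and Pennec [5, 6] proved inconsistency in great generality, with a bias of order $\sigma$ at large noise. Huckemann [12] interpreted such failures as an incompatibility between the error model and the geometry of the shape space. This raises the question of whether a compatible geometry exists.

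Extrinsic means [3] are a natural place to look, because every embedding defines a new distance. Our starting point is the formula of Ding and Qi [7] for the extrinsic mean of reflection shapes under the Schoenberg embedding (see also [8]). That mean is biased as well, but in a simple way: isotropic noise moves the mean Gram matrix towards a multiple of the identity (see Section 4). The traceless part of the Gram matrix escapes this effect, because its entries are harmonic polynomials.

In this paper, we develop this observation into a criterion for all compact groups of linear isometries. The main result, Theorem 1, allows the unknown noise covariance to range over any linear space of matrices that contains the identity, commutes with the group and is closed under squaring. For the resulting class of noise laws there are only two possibilities. Either some templates cannot be identified by any method, or a single polynomial embedding has the template as its extrinsic mean, for all templates and all noise laws in the class with enough moments. A transitivity condition decides between them. In particular, under isotropic noise the bias of [5, 6, 17] can be removed by a change of distance for every such action that is not transitive on the sphere.

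Consistent estimators built from invariant moments are well known. Lele [16] gave one for landmarks with Gaussian errors. Bandeira et al. [2] treat arbitrary compact groups, and subtract from each moment a correction that depends on the known noise law. Pumir, Singer and Boumal [18] study the corrected Gram matrix. It is also known that certain moments need no correction, such as the bispectrum under Gaussian noise [19] and the harmonic moments of an image under radial blur [9]. The difficulty is to show that enough invariants have this property. They must be harmonic, so even the squared norm is excluded. The key step, Lemma 3, recovers the squared norm as the largest root of a polynomial whose coefficients are determined by harmonic invariants.

Theorem 1 concerns isometries, so for landmarks it applies to size-and-shape. Scale is also removed in Propositions 2 and 3, for reflection shapes and planar shapes respectively. A closed formula for the mean is obtained only in the reflection case.

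Section 2 describes the model, and Section 3 proves the characterization. Section 4 treats landmark configurations, including unequal errors. The asymptotic analysis is in Section 5 and the two-sample test is in Section 6.

**Notation.** We write $\mathcal S^N$ for the real symmetric $N\times N$ matrices, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

- Projections are orthogonal.
- For $C\in\mathcal S^N$, put $\Delta_C=\sum_{i,j}C_{ij}\partial_i\partial_j$. Thus $\Delta_I$ is the Laplacian.
- For $Y\in\mathcal S^p$, put $Y^\circ=Y-\frac1p\operatorname{trace}(Y)I$.
- $A^+$ is the Moore–Penrose inverse of $A$.

## 2 The orbit space and the perturbation model

Let $G$ be a closed subgroup of $O(N)$. Denote the orbit of $x$ by $[x]$ and the orbit space by $\mathbb R^N/G$. Its dimension $q$ is $N$ minus the largest dimension of an orbit. The invariant polynomials separate orbits and form a finitely generated algebra (cf. [22]). Hence there is a smallest integer $\beta$ such that the invariants of degree at most $\beta$ separate orbits.

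We observe

$$X=g(\mu+\varepsilon), \tag{1}$$

where $\mu\in\mathbb R^N$ is the template, $\varepsilon$ is the noise, and $g\in G$ is unknown and arbitrary.

A *covariance model* is a linear space $\mathcal C\subseteq\mathcal S^N$ such that $I\in\mathcal C$, every element of $\mathcal C$ commutes with $G$, and $C^2\in\mathcal C$ whenever $C\in\mathcal C$. Spaces closed under squaring are the quadratic subspaces of Seely [20]. Three examples are:

- the multiples of $I$;
- the matrices that are scalar on each block of a $G$-invariant orthogonal decomposition;
- all symmetric matrices that commute with $G$.

The noise is *admissible* for $\mathcal C$ if it has the law of a finite sum

$$\varepsilon=C_1^{1/2}U_1+\dots+C_r^{1/2}U_r. \tag{2}$$

Here $C_1,\dots,C_r$ are random positive semidefinite elements of $\mathcal C$ with any joint law. Given these, the $U_j$ are independent, and $U_j$ is uniform on the unit sphere of the range of $C_j$. A term with $C_j=0$ is zero.

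This class contains every centered Gaussian or elliptical law with scatter matrix in $\mathcal C$. For $\mathcal C=\mathbb RI$ it consists of all *isotropic*, that is $O(N)$-invariant, laws. Admissible noise is $G$-invariant in law, so the model $X=g\mu+\varepsilon$, with $g$ independent of $\varepsilon$, gives the same law of $[X]$ as (1).

For a distance $\rho$ on $\mathbb R^N/G$, the *Fréchet mean* of $[X]$ is the minimizer of $[y]\mapsto\mathbb E\rho([X],[y])^2$, provided that it is unique. When $\rho([x],[y])=\|\Phi(x)-\Phi(y)\|$ for an invariant map $\Phi$, we call it the *extrinsic mean* for $\Phi$. We use this term also when $\Phi$ is not injective on orbits. If $\Phi(X)$ is square integrable and $\mathbb E\Phi(X)=\Phi(\mu)$, then

$$\mathbb E\|\Phi(X)-\Phi(y)\|^2=\mathbb E\|\Phi(X)-\Phi(\mu)\|^2+\|\Phi(\mu)-\Phi(y)\|^2. \tag{3}$$

The extrinsic mean is then $[\mu]$ as soon as $\Phi$ separates $[\mu]$ from the other orbits.

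## 3 Unbiased extrinsic means

Call a polynomial $h$ *$\mathcal C$-harmonic* if $\Delta_Ch=0$ for all $C\in\mathcal C$. Let $\mathcal H_d$ be the space of $G$-invariant $\mathcal C$-harmonic polynomials that are homogeneous of degree $d$. The first two statements do not involve the group.

**Lemma 1** *If $h$ is $\mathcal C$-harmonic of degree at most $d$, and $\varepsilon$ is admissible with $\mathbb E\|\varepsilon\|^d<\infty$, then $\mathbb Eh(\mu+\varepsilon)=h(\mu)$.*

**Proof.** For fixed $w$, the function $z\mapsto h(w+C^{1/2}z)$ on the range of $C$ has Laplacian $(\Delta_Ch)(w+C^{1/2}z)=0$. Its average over the unit sphere is therefore $h(w)$. Condition on $C_1,\dots,C_r$ in (2) and integrate out the $U_j$ one at a time. □

Conversely, consistency forces a polynomial map to be harmonic.

**Proposition 1** *Let $\Phi:\mathbb R^N\to\mathbb R^M$ be polynomial, let $\mu\in\mathbb R^N$, and let $Z\sim\mathcal N(0,C)$. If $\mu$ minimizes $y\mapsto\mathbb E\|\Phi(\mu+\sqrt sZ)-\Phi(y)\|^2$ for every $s>0$, then $\Delta_C\Phi(\mu)=0$.*

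**Proof.** The function $a(s)=\mathbb E\Phi(\mu+\sqrt sZ)$ is a polynomial in $s$, with linear coefficient $\frac12\Delta_C\Phi(\mu)$. Suppose that it has degree $j\ge1$ and leading coefficient $c\ne0$. By hypothesis,

$$2\langle a(s),\Phi(y)-\Phi(\mu)\rangle\le\|\Phi(y)\|^2-\|\Phi(\mu)\|^2\qquad\text{for all }y\text{ and }s>0.$$

Dividing by $s^j$ and letting $s\to\infty$ gives $\langle c,\Phi(y)-\Phi(\mu)\rangle\le0$ for all $y$. Now substitute $y=\mu+\sqrt sZ$ and take expectations. This gives $\langle c,a(s)-\Phi(\mu)\rangle\le0$ for all $s>0$, although the left side has leading term $\|c\|^2s^j$. Hence $a$ is constant. □

It remains to decide when the harmonic invariants separate orbits. We use the classical Fischer decomposition (cf. [11]).

**Lemma 2** *Every invariant polynomial of degree at most $d$ is a sum of terms $hF$, where $h\in\mathcal H_j$ for some $j\le d$, and $F$ is a product of forms $x^TCx$ with $C\in\mathcal C$.*

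**Proof.** Equip the polynomials with the inner product $(f,h)=(f(\partial)h)(0)$. Multiplication by $x^TCx$ has adjoint $\Delta_C$. Both operators preserve invariance, because $C$ commutes with $G$. Thus, among the homogeneous invariants of degree $j$, the orthogonal complement of $\mathcal H_j$ is spanned by the products $(x^TCx)f$ with $f$ invariant of degree $j-2$. Induction on $j$ proves the lemma. □

The forms $x^TCx$ are not $\mathcal C$-harmonic when $C\neq0$. The next lemma shows how they can nevertheless be recovered.

**Lemma 3** *Let $G$ act orthogonally on a Euclidean space $E$. Let $f\ne0$ be an invariant harmonic polynomial on $E$, homogeneous of degree $d\ge1$. Write*

$$f(x)^2=\sum_{j=0}^d\|x\|^{2j}h_j(x), \tag{4}$$

*where $h_j$ is invariant, harmonic and homogeneous of degree $2d-2j$. Then, for every $x\in E$, the number $\|x\|^2$ is the largest real root of*

$$W_x(t)=\sum_{j=0}^d h_j(x)\,t^j-f(x)^2. \tag{5}$$

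**Proof.** The expansion (4) exists by Lemma 2, applied on $E$ with the model $\mathbb RI$. It shows that $W_x(\|x\|^2)=0$.

Let $R>\|x\|$, and let $\omega$ be the harmonic measure of the sphere of radius $R$ seen from $x$. This probability measure has a strictly positive density, the Poisson kernel, and $\int u\,d\omega=u(x)$ for every harmonic polynomial $u$ (cf. [1, Chapter 1]). When $\dim E=1$, it gives the masses $(R\pm x)/(2R)$ to the points $\pm R$.

The polynomial $u=\sum_jR^{2j}h_j$ is harmonic, and by (4) it agrees with $f^2$ on this sphere. Since $f$ is harmonic too,

$$W_x(R^2)=u(x)-f(x)^2=\int f^2\,d\omega-\Big(\int f\,d\omega\Big)^2.$$

The polynomial $f$ is not constant on the sphere, because it is nonzero and homogeneous and has spherical average $f(0)=0$. Hence this variance is strictly positive. Thus $W_x(t)>0$ for all $t>\|x\|^2$. □

A nonzero projection $P\in\mathcal C$ is *minimal* if no other nonzero projection in $\mathcal C$ has its range inside the range of $P$. The range of $P$ is $G$-invariant. Let $d_P$ be the least positive degree of a nonzero homogeneous invariant harmonic polynomial on it, and put

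$$D=\max\Big\{\beta,\ 2\max_{P\text{ minimal}}d_P\Big\}. \tag{6}$$

**Theorem 1** *Let $G$ be a closed subgroup of $O(N)$ and let $\mathcal C$ be a covariance model. The following statements are equivalent.*

*(a) There is no nonzero projection $P\in\mathcal C$ such that $G$ is transitive on the unit sphere of the range of $P$.*

*(b) The law of $[X]$ determines $[\mu]$, when the noise is only known to be bounded and admissible.*

*(c) For some distance on $\mathbb R^N/G$, the Fréchet mean of $[X]$ is $[\mu]$ for every $\mu$ and every bounded admissible noise.*

*(d) For some invariant polynomial map, the extrinsic mean of $[X]$ is $[\mu]$ for every $\mu$ and every centered Gaussian noise with positive definite covariance in $\mathcal C$.*

*(e) There is an invariant polynomial map $\Phi:\mathbb R^N\to\mathbb R^M$ that induces a homeomorphism of $\mathbb R^N/G$ onto a closed set and satisfies*

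$$\mathbb E\Phi(X)=\Phi(\mu)$$

*for every $\mu$ and every admissible noise with a finite moment of order $\deg\Phi$.*

*When they hold, one can take $M\le2q+1$ and $\deg\Phi\le D\le2\beta$.*

**Proof.** By (3), statement (e) implies (c) and (d). Clearly (c) implies (b).

Suppose that (a) fails for $P$. Let $x$ be a unit vector in the range of $P$, and let $U,U'$ be independent and uniform on the unit sphere of that range. We may write $U=gx$ with $g$ Haar distributed on $G$, and likewise for $U'$. It follows that $[x+2U']$ and $[2x+U]$ both have the law of $[U+2U']$. The noises $2U'$ and $U$ are bounded and admissible, and $[x]\ne[2x]$. Hence (b) fails.

Next, a map $\Phi$ as in (d) is $\mathcal C$-harmonic by Proposition 1, since the positive definite elements span $\mathcal C$. Lemma 1 would then give $\Phi(x)=\mathbb E\Phi(U)=\Phi(0)$, contradicting the uniqueness of the mean. Hence (d) fails too.

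It remains to prove that (a) implies (e) with the stated bounds.

*Step 1: minimal projections.* By polarization, $\mathcal C$ is closed under $A\circ B=AB+BA$. It therefore contains all polynomials in each of its elements, and in particular their spectral projections. Every projection in $\mathcal C$ is a sum of minimal ones, so the minimal projections span $\mathcal C$.

Let $P$ be minimal and $C\in\mathcal C$. Then $2PCP=P\circ(P\circ C)-P\circ C$ belongs to $\mathcal C$. A spectral projection of $PCP$ for a nonzero eigenvalue has its range inside that of $P$, so it equals $P$. Thus $PCP=cP$ for a scalar $c$. For any harmonic polynomial $h$ on the range of $P$ we obtain

$$\Delta_C\big(h(Px)\big)=c\,(\Delta h)(Px)=0.$$

Hence $x\mapsto h(Px)$ is $\mathcal C$-harmonic.

By (a), the unit sphere of the range of $P$ contains two different orbits. Some invariant of degree at most $\beta$ separates them. Apply Lemma 2, with the model $\mathbb RI$, to its restriction to the range of $P$. At least one harmonic component of positive degree must be nonzero. Therefore $d_P\le\beta$ and $D\le2\beta$.

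*Step 2: separation.* Let $\Phi_0$ list bases of $\mathcal H_1,\dots,\mathcal H_D$, and suppose that $\Phi_0(x)=\Phi_0(y)$. Fix a minimal projection $P$, and apply Lemma 3 on its range with $f$ of degree $d_P$. By Step 1, $f(Px)$ and the $h_j(Px)$ are $\mathcal C$-harmonic invariants of degree at most $D$. Hence $W_{Px}$ and $W_{Py}$ are the same polynomial. Their largest real roots agree, so $\|Px\|^2=\|Py\|^2$.

The minimal projections span $\mathcal C$, so $x^TCx=y^TCy$ for all $C\in\mathcal C$. By Lemma 2, all invariants of degree at most $\beta$ agree at $x$ and $y$. Thus $[x]=[y]$.

*Step 3: the embedding.* Since $\Phi_0(0)=0$, Step 2 gives $\|\Phi_0\|\ge c>0$ on the unit sphere. The components are homogeneous of positive degree, so $\|\Phi_0(x)\|\ge c\|x\|$ when $\|x\|\ge1$. The induced map on $\mathbb R^N/G$ is continuous, injective and proper. It is therefore a homeomorphism onto a closed set.

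If $\Phi_0$ has at most $2q+1$ components, take $\Phi=\Phi_0$. Otherwise we use the standard generic projection argument (cf. [4]). The image of $\Phi_0$ is semialgebraic of dimension at most $q$. Let $K$ be the closure of the set of unit vectors $(a-b)/\|a-b\|$, with $a\ne b$ in this image. Then $K$ is compact and semialgebraic of dimension at most $2q$. Hence a generic linear surjection $L$ onto $\mathbb R^{2q+1}$ does not vanish on $K$. By compactness, $\|L(a-b)\|\ge c'\|a-b\|$ on the image, with $c'>0$. So $\Phi=L\Phi_0$ is again injective on orbits and proper.

In both cases the components of $\Phi$ are $\mathcal C$-harmonic, and Lemma 1 gives $\mathbb E\Phi(X)=\Phi(\mu)$. □

The bound $2\beta$ is attained. For the dihedral group of order $2\ell$, $\ell\ge2$, acting on $\mathbb C$, the invariants are generated by $|z|^2$ and $\operatorname{Re}z^\ell$, so $\beta=\ell$. The harmonic invariants are spanned by the $\operatorname{Re}z^{j\ell}$, and $\operatorname{Re}z^\ell$ alone does not separate orbits. By Proposition 1, degree $2\ell$ is necessary.

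The smallest and the largest covariance models give the following.

**Corollary 1** *(i) For isotropic noise, the embedding in Theorem 1(e) exists if and only if $G$ is not transitive on the unit sphere of $\mathbb R^N$.*

*(ii) For the model of all symmetric matrices commuting with $G$, it exists if and only if $G$ is not transitive on the unit sphere of any irreducible subspace. For finite $G$, this means that no orbit has the form $\{x,-x\}$ with $x\ne0$.*

For example, the condition in (ii) holds for cyclic shifts of signals of odd length. One distance then serves for all stationary Gaussian noise, whatever its spectrum. It also holds for weighted undirected graphs modulo relabeling of the vertices. Indeed, if an orbit were $\{x,-x\}$, each transposition $(i\,j)$ would negate $x$ while fixing the weight $x_{ij}$, which forces $x=0$.

## 4 Extrinsic means of landmark configurations

Consider $k$ landmarks in $\mathbb R^m$, where $m\ge2$, and put $p=k-1$. After translation is removed by the Helmert matrix, a configuration is a matrix $X\in\mathbb R^{m\times p}$. The group is $SO(m)$ for size-and-shapes and $O(m)$ for reflection size-and-shapes.

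Suppose that the covariance model is $\mathcal C_0\otimes I_m$, where $\mathcal C_0\subseteq\mathcal S^p$. The group is transitive on the unit sphere of the range of $P_0\otimes I_m$ exactly when $P_0$ has rank one. So the statements of Theorem 1 hold if and only if $\mathcal C_0$ contains no matrix of rank one.

For isotropic noise this means $k\ge3$, and an embedding can be written down. Let $Y=X^TX$, and let $\Lambda(X)$ list the $m\times m$ minors of $X$. Put

$$\Phi(X)=\big(Y^\circ,\ \ mY_{12}^2-Y_{11}Y_{22},\ \ \Lambda(X)\big), \tag{7}$$

omitting $\Lambda$ for $O(m)$. All components are harmonic. They determine $Y_{11}-Y_{22}$ and $Y_{11}Y_{22}$, hence the nonnegative number $Y_{11}$, and hence $Y$. The minors then fix the orientation. If $k\ge m+2$, the quartic component can be dropped, because the smallest eigenvalue of $Y$ is zero and so $Y^\circ$ determines $Y$.

In the reflection case this leads to a formula of the same type as that of [7, Proposition 2], with a different threshold. The threshold is the one used in probabilistic principal component analysis [21]; compare also [18]. Write $J(X)=X^TX/\|X\|^2$ for the Schoenberg embedding.

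**Proposition 2** *Let $k\ge m+2$. Let $Z\in\mathcal S^p$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $v_i$. Among positive semidefinite matrices $Y$ of rank at most $m$, the distance $\|Z^\circ-Y^\circ\|$ is minimized by*

$$Y^*=\sum_{i=1}^m(\lambda_i-\theta)v_iv_i^T,\qquad\theta=\frac1{p-m}\sum_{i>m}\lambda_i. \tag{8}$$

*If the noise is isotropic and square integrable, then $Z=\mathbb EX^TX$ gives $Y^*=\mu^T\mu$. For any isotropic noise and any $\mu\ne0$, the choice $Z=\mathbb EJ(X)$ gives a positive multiple of $J(\mu)$.*

**Proof.** We have $\|Z^\circ-Y^\circ\|^2=\min_t\|Z-tI-Y\|^2$. By the Hoffman–Wielandt inequality this is at least $\min_t\sum_{i>m}(\lambda_i-t)^2$, a value attained by $Y^*$ with $t=\theta$. If $Z=Y_0+sI$ with $Y_0$ positive semidefinite of rank at most $m$, then (8) returns $Y_0$. This proves the claim for $\mathbb EX^TX$.

For the last claim, regard $x=\mu+\varepsilon$ as a vector of dimension $N=mp$. By rotational symmetry about $\mu$,

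$$\mathbb E\frac{xx^T}{\|x\|^2}=c\,\frac{\mu\mu^T}{\|\mu\|^2}+\frac{1-c}NI,\qquad\text{and so}\qquad\mathbb EJ(X)=cJ(\mu)+\frac{1-c}pI. \tag{9}$$

We must show that $c>0$. Zero noise gives $c=1$, so by conditioning we may assume that $\|\varepsilon\|=r>0$ is fixed. Let $\alpha$ be the angle between $x$ and $\mu$, and let $t$ be the cosine of the angle between $\varepsilon$ and $\mu$. Then $\sin^2\alpha=r^2(1-t^2)/\|x\|^2$, and $t$ has density proportional to $(1-t^2)^{(N-3)/2}$. Absorbing the factor $1-t^2$ into this density gives

$$1-c=\frac N{N-1}\,\mathbb E\sin^2\alpha=r^2\,\mathbb E\big\|re+\|\mu\|U\big\|^{-2},$$

where $e$ is a unit vector of $\mathbb R^{N+2}$ and $U$ is uniform on the unit sphere of that space. The function $\|z\|^{-2}$ is strictly superharmonic in dimension $N+2>4$. Hence the right side is less than one. □

For comparison, $c<1$ in (9) whenever the noise is not almost surely zero. The projection formula of [7] then replaces the $m$ leading eigenvalues $\ell_i$ of $J(\mu)$ by $c\ell_i+(1-c)/m$. The Schoenberg mean is therefore the template only when all the $\ell_i$ equal $1/m$. Formula (8) recovers every reflection shape, including the flat ones.

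We next allow each landmark its own error size. Write a configuration as $(x_1,\dots,x_k)$ with $x_i\in\mathbb R^m$. Call the noise *landmarkwise isotropic* if, given all the lengths $\|\varepsilon_i\|$, the errors $\varepsilon_i$ are independent and uniform on their spheres. Independent errors $\mathcal N(0,\sigma_i^2I_m)$ with unknown $\sigma_i$ are an example.

Some restriction on the template is now needed. If all landmarks but one coincide, the argument for (b)⇒(a) in Theorem 1 shows that the template cannot be identified. We assume that the landmarks of the template are distinct.

For a pair $e=\{i,j\}$ with $i<j$, put $x_e=x_i-x_j$. Let $\Psi$ list the polynomials

$$\langle x_e,x_f\rangle\qquad\text{and}\qquad m\langle x_e,x_f\rangle^2-\|x_e\|^2\|x_f\|^2 \tag{10}$$

for all disjoint pairs $e,f$. In the oriented case, add the signed volumes of all simplices formed by $m+1$ landmarks.

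**Theorem 2** *Let $m\ge2$, and consider either size-and-shapes or reflection size-and-shapes of $k$ landmarks.*

*(i) Let $k\ge5$. The extrinsic mean for $\Psi$ is the template, for every template with distinct landmarks and every landmarkwise isotropic noise with a finite moment of order $2\max\{4,m\}$.*

*(ii) Let $2\le k\le4$. No invariant polynomial map has this property, even if the errors are restricted to be independent and $\mathcal N(0,\sigma_i^2I_m)$ with arbitrary $\sigma_i>0$.*

**Proof.** (i) The second polynomial in (10) has Laplacian $2m\|x_f\|^2-2m\|x_f\|^2=0$ in $x_e$, and likewise in $x_f$. The other components of $\Psi$ are affine in each landmark. So $\Psi$ is harmonic in each landmark separately. Lemma 1, for the matrices that are scalar on each landmark, gives $\mathbb E\Psi(X)=\Psi(\mu)$.

By (3), it remains to show that $\Psi(y)=\Psi(\mu)$ forces $y$ to be equivalent to $\mu$. Put $r_e=\|y_e\|^2/\|\mu_e\|^2$. By (10), $r_er_f=1$ whenever $e$ and $f$ are disjoint. Consecutive pairs in the closed sequence

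$$\{1,2\},\ \{3,4\},\ \{1,5\},\ \{2,3\},\ \{4,5\},\ \{1,2\}$$

are disjoint, and the sequence has five steps. Hence $r_{\{1,2\}}=1/r_{\{1,2\}}$, so $r_{\{1,2\}}=1$. After relabeling, the same holds for every pair. Thus $y$ and $\mu$ differ by a Euclidean isometry.

In the oriented case, if $\mu$ affinely spans $\mathbb R^m$, a nonzero signed volume shows that this isometry preserves orientation. Otherwise we may compose it with a reflection that fixes $\mu$.

(ii) Suppose that such a map exists. Proposition 1 applies at a dense set of templates and for all positive $\sigma_i$. So each component $h$ is harmonic in each landmark. We will find two inequivalent collinear templates, with distinct landmarks, on which all such $h$ agree. A collinear configuration is a rotated copy of its mirror image. We may therefore average $h$ with its reflection and assume that it is $O(m)$-invariant.

Let $\mathcal R$ be the algebra of polynomials invariant under translations and $O(m)$. By the first fundamental theorem for $O(m)$ [22], it is generated by $g_{ij}=\langle c_i,c_j\rangle$, where $c_i=x_i-\frac1k\sum_jx_j$. Let $\mathcal I$ be the ideal of $\mathcal R$ generated by $g_{11},\dots,g_{kk}$. For the inner product of Lemma 2, multiplication by $g_{ii}$ has adjoint $\|\nabla_i-\frac1k\sum_j\nabla_j\|^2$. On translation invariant polynomials this is the Laplacian in $x_i$. Hence every element of $\mathcal R$ that is harmonic in each landmark is orthogonal to $\mathcal I$.

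If $k\le3$, the relation $\sum_ic_i=0$ puts every $g_{ij}$ in $\mathcal I$, so $h$ is constant.

If $k=4$, the identity $\|c_1+c_2\|^2=\|c_3+c_4\|^2$ and its analogues give

$$g_{12}\equiv g_{34},\qquad g_{13}\equiv g_{24},\qquad g_{14}\equiv g_{23}\pmod{\mathcal I}.$$

So the relabeling $\pi=(1\,2)(3\,4)$ acts trivially on $\mathcal R/\mathcal I$. The polynomial $h-h\circ\pi$ lies in $\mathcal I$ and is harmonic in each landmark. It is therefore zero. Thus $h$ has the same value at the collinear configurations with coordinates $(0,1,3,7)$ and $(1,0,7,3)$. These are not congruent as labeled configurations, which contradicts the uniqueness of the mean. □

In the plane, the same use of disjoint pairs also removes scale and needs no moments. This is the setting in which [14] showed that the Procrustes mean can fail without isotropy. Identify $\mathbb R^2$ with $\mathbb C$, and put $\operatorname{ph}(w)=w/|w|$. For a configuration $z$ with distinct landmarks, let $\Theta(z)$ list the similarity invariants

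$$\Theta_{ef}(z)=\operatorname{ph}(z_e)\,\overline{\operatorname{ph}(z_f)},\qquad e\cap f=\emptyset.$$

**Proposition 3** *Let $m=2$ and $k\ge5$. Let the landmarks of $\mu$ be distinct and not all collinear, and let the noise be landmarkwise isotropic. On the space of planar shapes with distinct landmarks, the extrinsic mean for $\Theta$ is the shape of $\mu$.*

**Proof.** Given the lengths $|\varepsilon_i|$, the differences $\varepsilon_e$ and $\varepsilon_f$ are independent and rotation invariant for disjoint $e,f$. In particular, the observed landmarks are almost surely distinct.

If $a>0$ and $\xi$ is rotation invariant, then $\mathbb E\operatorname{ph}(a+\xi)$ is real by conjugation symmetry. It is positive, because $\operatorname{ph}(a+\xi)+\operatorname{ph}(a-\xi)$ has positive real part almost surely. Consequently $\mathbb E\Theta_{ef}(X)=c_{ef}\Theta_{ef}(\mu)$ with $c_{ef}>0$, and

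$$\mathbb E\|\Theta(X)-\Theta(y)\|^2-\mathbb E\|\Theta(X)-\Theta(\mu)\|^2=\sum_{e,f}c_{ef}|\Theta_{ef}(y)-\Theta_{ef}(\mu)|^2.$$

Suppose that $\Theta(y)=\Theta(\mu)$. Then $\operatorname{ph}(y_e)/\operatorname{ph}(\mu_e)$ takes equal values on disjoint pairs. Since $k\ge5$, two intersecting pairs are both disjoint from some third pair, so this ratio is constant. After a similarity, $y_1=\mu_1$, $y_2=\mu_2$, and all corresponding segments have the same direction.

Let $L$ be the line through $\mu_1$ and $\mu_2$. Each landmark off $L$ is determined by its directions from these two points. Each landmark on $L$ is then determined by its direction from a landmark off $L$. Hence $y=\mu$. □

## 5 The asymptotic analysis of the extrinsic mean

We return to a general group and covariance model satisfying Theorem 1(a). Let $\Phi$ be the embedding constructed in the proof, and let $\rho$ be the induced distance. Let $X_1,\dots,X_n$ follow (1), with i.i.d. admissible errors that have a finite moment of order $2D$. Put

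$$\overline\Phi_n=\frac1n\sum_{i=1}^n\Phi(X_i),\qquad\Gamma=\operatorname{Cov}\Phi(X_1).$$

A sample extrinsic mean $\widehat\mu_n$ is an orbit whose image is nearest to $\overline\Phi_n$. One exists because the image of $\Phi$ is closed, and we take any measurable choice.

Call $\mu$ *regular* if the derivative $A=\Phi'(\mu)$ has rank $q$. Let $N_\mu$ be the normal space of the orbit at $\mu$, and let $\Pi_\mu$ be the projection onto it.

**Theorem 3** *Under these assumptions, the following hold.*

*(i) For every template, $\widehat\mu_n\to[\mu]$ almost surely, and*

$$\mathbb E\rho(\widehat\mu_n,[\mu])^2\le\frac{4\operatorname{trace}(\Gamma)}n.$$

*(ii) All templates outside a proper algebraic subset are regular. If $\mu$ is regular, then almost surely $\widehat\mu_n=[\mu+v_n]$ for all large $n$, with a unique small $v_n\in N_\mu$, and*

$$\sqrt n\,v_n\xrightarrow{d}\mathcal N\big(0,\ A^+\Gamma(A^+)^T\big).$$

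*(iii) If $\mu$ is regular and $\varepsilon=\sigma\varepsilon_0$, where $\varepsilon_0$ is fixed and has covariance $C_0$, then*

$$A^+\Gamma(A^+)^T=\sigma^2\,\Pi_\mu C_0\Pi_\mu+O(\sigma^4)\qquad\text{as }\sigma\to0.$$

**Proof.** (i) The nearest point property and the triangle inequality give

$$\rho(\widehat\mu_n,[\mu])\le2\|\overline\Phi_n-\Phi(\mu)\|.$$

Since $\mathbb E\overline\Phi_n=\Phi(\mu)$, the bound follows. The strong law of large numbers gives the convergence.

(ii) Consider a point where $\Phi'$ has its maximal rank $r$. By the constant rank theorem, the fiber of $\Phi$ through this point is locally a manifold of dimension $N-r$. The fibers are the orbits. The set of such points is dense, so it meets the open set where the orbits have maximal dimension. Hence $r=q$, and the nonregular points form a proper algebraic subset.

At a regular $\mu$, the same theorem shows that $\ker A$ is the tangent space of the orbit, so $A^+A=\Pi_\mu$. It also shows that $\Phi$ maps a neighborhood of $\mu$ onto a smooth $q$-dimensional manifold, parametrized near $\Phi(\mu)$ by $v\mapsto\Phi(\mu+v)$ with $v\in N_\mu$. This manifold is a neighborhood of $\Phi(\mu)$ in the whole image, because the quotient map is open and $\Phi$ induces a homeomorphism.

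The nearest point map is therefore smooth near $\Phi(\mu)$. As $\Phi(\mu)$ lies on the manifold, its derivative there is the projection onto the tangent space. Thus

$$v_n=A^+\big(\overline\Phi_n-\Phi(\mu)\big)+O\big(\|\overline\Phi_n-\Phi(\mu)\|^2\big),$$

and the multivariate central limit theorem applies.

(iii) Admissible noise is symmetric, so $\Gamma$ is an even polynomial in $\sigma$. It has no constant term, and its quadratic term is $\sigma^2AC_0A^T$. Now use $A^+A=\Pi_\mu$. □

An observer who knew every transformation in (1) could undo them and average. The orbit of that average has asymptotic covariance $\sigma^2\Pi_\mu C_0\Pi_\mu$. So, to leading order at small noise, the extrinsic mean does as well as this observer at regular templates.

For large Gaussian noise $\mathcal N(0,\sigma^2I)$, we have $\operatorname{trace}(\Gamma)=O(\sigma^{2D})$ uniformly over bounded sets of templates. By (i), $O(\sigma^{2D})$ observations give any fixed accuracy. It is proved in [2] that distinguishing two orbits on which all invariants of degree less than $\beta$ agree requires at least a constant times $\sigma^{2\beta}$ observations, even when $\sigma$ is known. The worst-case exponent is thus optimal whenever $D=\beta$. This holds for the isotropic model and every nontrivial group of coordinate permutations, where a linear invariant gives $d_I=1$ in (6).

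## 6 Two-sample test on the orbit space

Consider two independent samples of size $n$ from (1), with templates $\mu_1$ and $\mu_2$. The two noise laws may differ. We wish to test

$$H_0:\ [\mu_1]=[\mu_2].$$

Tests that compare biased means, as in [7, 13], address a different hypothesis, since equal templates can then have unequal means. For the embedding of Theorem 1, $H_0$ is equivalent to the equality of two Euclidean expectations. No projection onto the orbit space is needed, so singular templates need no special treatment.

Let $\overline\Phi^{\,j}$ and $S_j$ be the sample mean and sample covariance of the $j$-th embedded sample, and put

$$T=n\,(\overline\Phi^{\,1}-\overline\Phi^{\,2})^T(S_1+S_2)^+(\overline\Phi^{\,1}-\overline\Phi^{\,2}).$$

**Corollary 2** *Assume Theorem 1(a). Suppose that the errors in each sample are i.i.d. and admissible, with a density and a finite moment of order $2D$. Under $H_0$, $T\xrightarrow{d}\chi^2_M$ for every template. If $H_0$ is false, then $T\to\infty$ almost surely.*

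**Proof.** By construction, the $M$ components of $\Phi$ are linearly independent polynomials without constant term. A nonconstant polynomial cannot be almost surely constant under a law with a density. Hence the covariances $\Gamma_1,\Gamma_2$ of the embedded observations are positive definite, and $S_1+S_2\to\Gamma_1+\Gamma_2$ almost surely.

Under $H_0$, we have $\sqrt n(\overline\Phi^{\,1}-\overline\Phi^{\,2})\xrightarrow{d}\mathcal N(0,\Gamma_1+\Gamma_2)$, which gives the first claim. Otherwise $\overline\Phi^{\,1}-\overline\Phi^{\,2}$ converges almost surely to $\Phi(\mu_1)-\Phi(\mu_2)\ne0$, which gives the second. □
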